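# On the Limits of Parameter Tuning in Norm-Constrained CVaR Tracking Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gotoh and Takeda proposed to track an index by minimizing the conditional value-at-risk (CVaR) of the absolute tracking error under a 2-norm constraint, with both the CVaR level and the norm bound tuned. We determine how much this tuning can achieve. We assume that the $T$ observations are i.i.d. and that the index is a feasible portfolio plus independent noise of scale $\sigma$. The norms of that portfolio and of the return vector have product at most one. Performance is the excess mean squared error in the worst case over markets with any number of assets, and ties between solutions are broken by least norm.

For Laplace noise with $T^{-1/3}\le\sigma\le1$, the optimal order is $\sigma/\sqrt T$, and the squared deviation model attains it. Even when tuned by an oracle, the absolute deviation model has exact order $1/\sqrt T$, and the CVaR model has exact order $\sqrt{\sigma/T}$. Thus tuning the level gains a factor as large as $T^{1/6}$, and the same factor remains to be gained. The orders are the same for Gaussian noise up to logarithms. The lower bounds use long-only markets. The one for CVaR persists, up to a logarithm, when short sales are allowed.

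**Keywords:** tracking portfolio; norm constraint; CVaR (conditional value-at-risk); support vector regression; parameter tuning; lower bound

## 1 Introduction

A tracking portfolio is estimated from a limited history, often with many assets to choose from. A common protection against the estimation error is to restrict the weights, either by forbidding short sales (Jagannathan and Ma 2003) or by bounding their norm (DeMiguel et al. 2009).

Gotoh and Takeda (2011) combine a norm bound $C$ with the $\beta$-CVaR of the absolute tracking error. Their model is a version of $\nu$-support vector regression (SVR), and for $\beta=0$ it is the absolute deviation model. Its distinctive feature is that $\beta$ does not express a risk preference. It is selected along with $C$ to reduce the out-of-sample mean squared error (MSE). In their experiments this improves on the absolute deviation model. Their theoretical bounds concern a loss probability, so they leave open how large the improvement in MSE can be, and whether another model could do much better.

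Classical theory suggests that little is at stake for standard noise laws. Asymptotic efficiency depends on the shape of the noise and not on its size, and for Laplace noise it recommends $\beta=0$ (Schölkopf et al. 2000). Recent work on choosing a convex regression loss also concerns the shape of the noise (Feng et al. 2024; Compton and Schramm 2026). In high dimensions, Sifaou, Kammoun and Alouini (2021) and Canatar and Chung (2024) compute limiting risks of SVR for particular models of the data. The latter find that tuned ridge regression has the lower learning curve in their setting.

In index tracking, however, the noise is small in comparison with the returns, so the dependence on its size matters. Srebro, Sridharan and Tewari (2010) show that the squared loss benefits from small noise. They also show that an error *measured in absolute value* can be of order $T^{-1/2}$ with no noise at all. That example affects every estimator and has MSE of order $1/T$, so it does not separate the tracking models. To our knowledge, no lower bound has shown that SVR, with both parameters optimally tuned, loses a power of $T$ in MSE against ridge regression under Gaussian or Laplace noise.

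The contributions of this paper are as follows. They refer to the model of Section 2, in the units of the abstract.

- For Laplace noise with $T^{-1/3}\le\sigma\le1$, the worst-case error of the oracle-tuned CVaR model has order $\sqrt{\sigma/T}$. This is the geometric mean of the orders for the absolute and squared deviation models. It follows from a general formula that also covers Gaussian noise and a family of bounded noises.
- The lower bound holds for all $(\beta,C)$ simultaneously, so it applies to every validation scheme. At the cost of a logarithm, it holds when short sales are allowed.
- For every symmetric log-concave noise with $T^{-1/2}\le\sigma\le1$, the oracle-tuned absolute deviation model has worst-case error of order $T^{-1/2}$. It draws no benefit from small noise. When $\sigma\le T^{-1/3}$, removing a *correct* short-sale constraint from our example lowers the error to $O(1/T)$.

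Section 2 describes the models. Section 3 states the upper and lower bounds, and Section 4 evaluates them. Section 5 concludes, and the Appendix proves the theorems.

## 2 Norm-Constrained Tracking Portfolios

### 2.1 Markets and Models

Let $\Pi=\{\pi\in\mathbb R^n: e_n^\top\pi=1,\ A\pi\le b\}$, where $e_n$ is the vector of ones, and let $\|\cdot\|$ be the 2-norm. The asset returns $R$ and the index return $I$ satisfy

$$I=R^\top\pi^*+\xi,\qquad \pi^*\in\Pi,\qquad \|R\|\le B,\qquad \|\pi^*\|\le C_0,\qquad BC_0\le K, \tag{1}$$

where $\xi$ is independent of $R$. We fix $K$ and the law of $\xi$. A *market* is any choice of $n$, $\Pi$, $\pi^*$, $B$, $C_0$ and the law of $R$ satisfying (1). It is *long-only* if $\Pi$ is the simplex. The MSE of a portfolio is $\mathbb E\xi^2+\mathcal E(\pi)$, where

$$\mathcal E(\pi):=\mathbb E_R\,(R^\top(\pi-\pi^*))^2 .$$

The noise has a symmetric log-concave density $f(|x|)/2$. Put

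$$S(x):=\mathbb P\{|\xi|>x\},\qquad \sigma:=1/f(0).$$

On $[0,\infty)$ the function $f$ is nonincreasing, and the hazard rate $f/S$ is nondecreasing where $S>0$. Hence $S(x)\ge1-x/\sigma$ and $f\ge S/\sigma$, which give

$$S(x)\le e^{-x/\sigma},\qquad f(x)\ge\frac1{2\sigma}\ \text{ for }x\le\frac\sigma2,\qquad \frac{\sigma^2}3\le\mathbb E\xi^2\le2\sigma^2. \tag{2}$$

Given i.i.d. observations $(I_t,R_t)$, $t=1,\dots,T$, let $r_t(\pi):=I_t-R_t^\top\pi$. For $\beta\in[0,1)$, the model of Gotoh and Takeda (2011) is

$$\min\{\phi_\beta(\pi):\pi\in\Pi,\ \|\pi\|\le C\},\qquad
\phi_\beta(\pi):=\min_\alpha\Big\{\alpha+\frac1{(1-\beta)T}\sum_{t=1}^T[\,|r_t(\pi)|-\alpha]^+\Big\}. \tag{3}$$

Whenever (3) is feasible, $\pi_{\beta,C}$ denotes its solution of least norm. We study

$$\rho_{\rm CVaR}:=\sup_{\rm markets}\mathbb E\inf_{\beta,C}\mathcal E(\pi_{\beta,C}),\qquad
\rho_{\rm abs}:=\sup_{\rm markets}\mathbb E\inf_{C}\mathcal E(\pi_{0,C}).$$

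The infima represent an oracle that sees both the sample and the true distribution.

Throughout the paper, $T$ exceeds a universal constant and

$$K/\sqrt T\le\sigma\le K. \tag{4}$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 2.2 Relation to the Insensitive Loss

For $q\ge0$, let $\ell_q(r):=[|r|-q]^+$. The next two propositions adapt the known correspondence between $\nu$-SVR and $\varepsilon$-SVR (Schölkopf et al. 2000; Malandii and Uryasev 2022) to the constraints in (3).

**Proposition 1** *Let $\lambda>0$, and let $\hat\pi$ minimize $\sum_t\ell_q(r_t(\pi))+\lambda\|\pi\|^2$ over $\Pi_0:=\{\pi\in\Pi:\|\pi\|\le C_0\}$. Then $\hat\pi=\pi_{\beta,C}$ for $C=\|\hat\pi\|$ and some $\beta$. If $q=0$, one can take $\beta=0$.*

**Proof.** The case $q=0$ is immediate. In general, take a saddle point $(\hat\pi,\eta)$ of $\sum_t\eta_t(|r_t(\pi)|-q)+\lambda\|\pi\|^2$ on $\Pi_0\times[0,1]^T$, and put $k=\sum_t\eta_t$. If $k=0$, then $\hat\pi$ is the least-norm point of $\Pi$, and any $\beta$ will do.

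Otherwise put $\beta=1-k/T$. Then $k\phi_\beta(\pi)\ge\sum_t\eta_t|r_t(\pi)|$ for all $\pi$, and taking $\alpha=q$ shows equality at $\hat\pi$. Thus $\hat\pi$ uniquely minimizes $k\phi_\beta+\lambda\|\cdot\|^2$ over $\Pi_0$, which proves the claim. □

**Proposition 2** *Let $\pi=\pi_{\beta,C}$. If $\Pi=\{e_n^\top\pi=1\}$, there are $q\ge0$, $\mu\ge0$, $\theta\in\mathbb R$ and $a_t\in\partial\ell_q(r_t(\pi))\subset[-1,1]$ such that*

$$\pi=\theta e_n+\mu\sum_ta_tR_t. \tag{5}$$

*If $\Pi$ is the simplex, the same holds with the componentwise positive part on the right. If $\beta=0$, one can take $q=0$.*

**Proof.** The portfolio $\pi$ has least norm in $\{\pi'\in\Pi:\phi_\beta(\pi')\le\phi_\beta(\pi)\}$. Let $q\ge0$ be an optimal $\alpha$ for $\pi$, with $q=0$ if $\beta=0$. Then $\pi$ also has least norm in the subset

$$\Big\{\pi'\in\Pi:\sum_t\ell_q(r_t(\pi'))\le\sum_t\ell_q(r_t(\pi))\Big\}.$$

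These constraints are polyhedral, so the Karush–Kuhn–Tucker conditions hold without further qualification. They give (5). □

## 3 Error Bounds for the Tuned Models

### 3.1 Upper Bounds

We first record the benchmark. Rates of this kind are well known (Srebro, Sridharan and Tewari 2010; Shamir 2015), and a short proof for our setting is included in the Appendix.

**Proposition 3** *In every market, the norm-constrained squared deviation model, with a suitable sample-dependent $C$, satisfies $\mathbb E\,\mathcal E\lesssim\sigma K/\sqrt T$. For Gaussian or Laplace noise, every rule that does not know $\pi^*$ has $\mathbb E\,\mathcal E\gtrsim\sigma K/\sqrt T$ in some long-only market.*

Call a threshold $q\ge0$ *admissible* if $S(q)>0$ and $TS(q)^3\ge K^2f(q)^2$. By (4), $q=0$ is admissible. Define

$$J(q):=\frac{f(q)^2}{S(q)},\qquad V(q):=\frac{K}{\sqrt{TJ(q)}},$$

with $J=0$ where $S=0$. The quantity $1/J(q)$ is the classical asymptotic variance of the location estimator with loss $\ell_q$.

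**Theorem 1** *The following hold in every market.*

*(i) For each admissible $q$, some sample-dependent pair $(\beta,C)$ satisfies*

$$\mathbb E\,\mathcal E(\pi_{\beta,C})\lesssim V(q)+K^2\sqrt{\frac{S(q)}T}. \tag{6}$$

*For $q=0$ one can take $\beta=0$, so that $\rho_{\rm abs}\lesssim K^2/\sqrt T$.*

*(ii) The pair $\beta=1-1/T$, $C=C_0$ satisfies $\mathbb E\,\mathcal E(\pi_{\beta,C})\lesssim\sigma^2\log^3T$.*

The first term in (6) is the one that asymptotic efficiency predicts. The second depends on the noise only through the fraction $S(q)$ of observations beyond the threshold. For a given fraction, it does not shrink with $\sigma$.

### 3.2 Lower Bounds for Every Tuning

Our main result shows that tuning cannot avoid the conflict between these two terms.

**Theorem 2** *(i) There is a long-only market in which, with probability at least $1/2$,*

$$\mathcal E(\pi_{0,C})\gtrsim K^2/\sqrt T\quad\text{for all }C.$$

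*(ii) Let $q_0$ be admissible with $f(q_0)\ge1/K$, and suppose that, for some $\Gamma\ge1$,*

$$J(x)\le\Gamma J(q_0)\quad\text{for all }x\ge q_0. \tag{7}$$

*There is a long-only market in which, with probability at least $1/2$,*

$$\mathcal E(\pi_{\beta,C})\gtrsim V(q_0)/\Gamma\quad\text{for all }\beta\text{ and }C.$$

*(iii) Under the assumptions of (ii), there is a market with $\Pi=\{e_n^\top\pi=1\}$ in which the same holds with the bound divided by $\log(e/S(q_0))$.*

Both theorems are proved in the Appendix. They meet at the threshold where the density of $|\xi|$ equals $1/K$.

**Corollary 1** *Suppose that $f(q_0)=1/K$ and that (7) holds. Put $\nu_*:=S(q_0)$. If $T\ge\nu_*^{-3}$, then*

$$\frac{K^2}{\Gamma}\sqrt{\frac{\nu_*}T}\ \lesssim\ \rho_{\rm CVaR}\ \lesssim\ K^2\sqrt{\frac{\nu_*}T}.$$

The mechanism is visible in (5). An observation has influence $|a_t|\le1$, whether its residual is of size $\sigma$ or of size $K$. To learn an asset that moves rarely but matters greatly, the multiplier $\mu$ must therefore be large. The many observations that cross the threshold through noise alone then receive the same large weight. Raising the threshold removes them, but it also discards the information about small holdings. The markets in (ii) and (iii) contain all three difficulties at once.

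## 4 Application to Specific Noise Distributions

**Corollary 2** *In each of the following cases, $\rho_{\rm abs}\asymp K^2/\sqrt T$.*

*(a) For Laplace noise,*

$$\rho_{\rm CVaR}\asymp\sqrt{\frac{K^3\sigma}{T}}\quad\text{if }\sigma\ge KT^{-1/3},\qquad
\sigma^2\lesssim\rho_{\rm CVaR}\lesssim\sigma^2\log^3T\quad\text{otherwise}.$$

*(b) For Gaussian noise, $\nu_*\asymp(\sigma/K)/\sqrt{\log(eK/\sigma)}$, and*

$$\rho_{\rm CVaR}\asymp\frac{\sqrt{K^3\sigma/T}}{\log^{1/4}(eK/\sigma)}\quad\text{if }T\ge\nu_*^{-3},\qquad
\frac{\sigma^2}{\log T}\lesssim\rho_{\rm CVaR}\lesssim\sigma^2\log^3T\quad\text{otherwise}.$$

*(c) For the bounded noise $S(x)=([1-x/(k\sigma)]^+)^k$ with $k\ge2$, we have $\nu_*=(\sigma/K)^{k/(k-1)}$, and $\rho_{\rm CVaR}\asymp K^2\sqrt{\nu_*/T}$ if $T\ge\nu_*^{-3}$.*

**Proof.** The claim on $\rho_{\rm abs}$ combines Theorems 1(i) and 2(i).

(a) Here $f=S/\sigma$, so $\Gamma=1$ and $\nu_*=\sigma/K$. Corollary 1 gives the first case. In the second, use Theorem 1(ii), and Theorem 2(ii) with $S(q_0)=K^2/(\sigma^2T)$, for which $V(q_0)=\sigma^2$.

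(b) The usual bounds on the Mills ratio give $f\asymp S\sqrt{\log(e/S)}/\sigma$. This yields the order of $\nu_*$, and (7) with a universal $\Gamma$ for every $q_0$. Corollary 1 gives the first case. In the second, continuity provides $q_0$ with $f(q_0)\ge1/K$ and $TS(q_0)^3=K^2f(q_0)^2$. Then $S(q_0)\ge T^{-1/3}$, so $V(q_0)=(S(q_0)/f(q_0))^2\gtrsim\sigma^2/\log T$. Apply Theorems 1(ii) and 2(ii).

(c) Here $f=S^{1-1/k}/\sigma$, so $J$ is nonincreasing and Corollary 1 applies with $\Gamma=1$. □

Table 1: Order of the worst-case excess MSE for Laplace noise ($K=1$)

| Norm-constrained model | $T^{-1/3}\le\sigma\le1$ | $\sigma=T^{-1/3}$ | $\sigma=T^{-1/2}$ |
|---|---|---|---|
| Absolute deviation, oracle $C$ | $1/\sqrt T$ | $T^{-1/2}$ | $T^{-1/2}$ |
| CVaR, oracle $(\beta,C)$ | $\sqrt{\sigma/T}$ | $T^{-2/3}$ | $T^{-1}$, up to $\log^3T$ |
| Squared deviation (optimal) | $\sigma/\sqrt T$ | $T^{-5/6}$ | $T^{-1}$ |

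Table 1 supports the tuning of $\beta$, even for the noise under which the absolute deviation is the likelihood criterion. The gain reaches $\sqrt T$ up to logarithms. For $\sigma\ge KT^{-1/3}$, the best order is attained by a threshold with tail probability $\sigma/K$, which depends on the size of the noise.

The table also shows how far the tuned model can be improved. At $\sigma=KT^{-1/3}$, its worst-case excess error is comparable to the entire MSE of $\pi^*$, whereas that of the squared deviation model is smaller by the factor $T^{1/6}$. For Laplace and Gaussian noise this is the largest gap in the range (4), up to logarithms.

**Remark 1** *For a fixed ratio $\sigma/K$, all three errors eventually decay as $T^{-1/2}$, and the gaps become factors in the sample size. With Laplace noise, the tuned CVaR model needs of order $K/\sigma$ times as many observations as the squared deviation model in the worst case. The absolute deviation model needs of order $(K/\sigma)^2$ times as many.*

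**Remark 2** *Gotoh and Takeda (2011) state their bounds for distributions with bounded support. The gap remains under that assumption. In case (c) with $\nu_*=T^{-1/3}$, the ratio of $\rho_{\rm CVaR}$ to $\sigma K/\sqrt T$ has order $T^{1/6-1/(3k)}$.*

The short-sale constraint plays an active part in Theorem 2(i). It forces the errors on assets outside the index to have one sign, so they add up when those assets move together. The next result confirms this explanation.

**Theorem 3** *Let $\sigma\le KT^{-1/3}$. The long-only market of Theorem 2(i) can be chosen so that, once short sales are allowed, $\mathbb E\inf_C\mathcal E(\pi_{0,C})\lesssim K^2/T$.*

Thus a constraint that $\pi^*$ satisfies can multiply the oracle-tuned error by a factor of order $\sqrt T$. A related reversal for least squares over nested convex sets is studied by Al-Ghattas (2026).

## 5 Concluding Remarks

For Gaussian and Laplace noise, tuning the CVaR level can improve the absolute deviation model by a power of $T$, and the tuned model can be improved by another. Gotoh and Takeda (2011) close by suggesting the CVaR of the *squared* error. That model contains the squared deviation model at $\beta=0$, so Proposition 3 shows that it removes the remaining gap.

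These are worst-case results. The markets are artificial, and they contain many assets with zero return that absorb the budget. We have not determined the exact logarithmic factors when short sales are allowed or when $T<\nu_*^{-3}$. We also leave open the worst-case order of the absolute deviation model under the budget constraint alone.

## A Proofs of the Theorems

Rescaling all returns, we take $K=1$.

### A.1 Upper Bounds

The following is a standard stability argument (Bousquet and Elisseeff 2002; Zhang 2003).

**Lemma 1** *Let $\ell$ be $\ell_q$ or the square, and let $\psi$ be its right derivative. Let $\hat\pi$ minimize*

$$\Phi(\pi):=\sum_{t\le T}\ell(r_t(\pi))+\frac\lambda2B^2\|\pi\|^2$$

*over $\Pi_0$. For a new observation $(R,\xi)$, put $U=R^\top(\pi^*-\hat\pi)$. With $g(u):=\mathbb E\ell(\xi+u)-\mathbb E\ell(\xi)$,*

$$\mathbb E g(U)\le\frac{\mathbb E\psi(|\xi+U|)^2}{\lambda}+\frac\lambda{2T}.$$

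**Proof.** Give the new observation the index $T+1$, and let $\tilde\pi$ minimize $\Phi+\ell(r_{T+1})$ over $\Pi_0$. Put $D=\ell(r_{T+1}(\hat\pi))-\ell(r_{T+1}(\tilde\pi))$ and $\delta=B\|\hat\pi-\tilde\pi\|$.

Adding the two strong convexity inequalities gives $D\ge\lambda\delta^2$. Convexity of $\ell$ gives $D\le\psi(|\xi+U|)\delta$. Hence $D\le\psi(|\xi+U|)^2/\lambda$. By exchangeability and comparison with $\pi^*$,

$$\mathbb E\ell(r_{T+1}(\tilde\pi))=\frac1{T+1}\mathbb E\sum_{t\le T+1}\ell(r_t(\tilde\pi))\le\mathbb E\ell(\xi)+\frac\lambda{2(T+1)}.$$

Adding $\mathbb ED$ proves the lemma. □

**Proof of Theorem 1.** (i) Put $\nu=S(q)$ and $s=\nu/f(q)\le\sigma$. Admissibility means $s^2\nu T\ge1$. For $\ell=\ell_q$, the function $g$ is even, and for $u\ge0$,

$$g'(u)=\mathbb P\{q-u<\xi\le q+u\}.$$

If $u\le\max\{q,\sigma/2\}$, then (2) gives $f(|x|)\ge f(q)/2$ on $[q-u,q]$, so $g'(u)\ge uf(q)/4$. For larger $u$, the interval contains $(0,\sigma/2]$, so $g'(u)\ge1/8$. Consequently,

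$$g(u)\ge u^2\min\{f(q),1\}/32\qquad(|u|\le2). \tag{8}$$

Next, let $P(u)=\mathbb P\{\xi>q-u\}$ for $u\ge0$. Then $P(0)=\nu/2$ and $g'\ge P-\nu/2$. Moreover $P'\le P/s$. For $u\le q$ this follows from the monotone hazard rate, and for $u>q$ from $P'\le1/(2\sigma)$ and $P\ge1/2$.

Thus $P(u)\le e\nu/2$ for $u\le s$. For $u>s$, integrating $g'$ over $[u-s,u]$ gives $g(u)\ge s(P(u)/e-\nu/2)$. In both cases,

$$\mathbb P\{|\xi+u|\ge q\}\le2P(|u|)\le3\nu+6g(u)/s.$$

Apply Lemma 1 with $\lambda=12\sqrt{\nu T}\ge12/s$. It gives $\mathbb Eg(U)\le13\sqrt{\nu/T}$. Since $|U|\le2$ and $\mathbb EU^2=\mathbb E\,\mathcal E(\hat\pi)$, inequality (8) and Proposition 1 prove (6).

(ii) We use Theorem 1 of Srebro, Sridharan and Tewari (2010), applied to the squared loss with the noiseless labels $R^\top\pi^*$. It implies that, with probability at least $1-1/T$, every $\pi$ with $\|\pi\|\le C_0$ satisfies

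$$\mathcal E(\pi)\lesssim\frac1T\sum_t(R_t^\top(\pi-\pi^*))^2+\frac{\log^3T}T.$$

For $\beta=1-1/T$ we have $\phi_\beta=\max_t|r_t|$. Hence $|R_t^\top(\pi_{\beta,C_0}-\pi^*)|\le2\xi_{\max}$, where $\xi_{\max}:=\max_t|\xi_t|$. By (2), $\mathbb E\xi_{\max}^2\lesssim\sigma^2\log^2T$. On the exceptional event $\mathcal E\le4$, and (4) finishes the proof. □

### A.2 A Lemma on Signs

Let ${\rm sgn}_q(x):={\rm sign}(x)\mathbf 1\{|x|>q\}$, which belongs to $\partial\ell_q(x)$.

**Lemma 2** *Let $q\ge0$, $\tau>0$, $y=[q-\tau]^+$ and $Z=\sum_{t=1}^N{\rm sgn}_q(\xi_t-\tau)$. If $N\tau^2J(y)\le1/5000$, then $\mathbb P\{Z\ge0\}\ge1/304$. If also $NS(y)\ge2M$ for some $M\ge1$, then $\mathbb P\{Z\ge\sqrt M/50\}\ge1/304$.*

**Proof.** A summand equals $-1$ with probability $b=\mathbb P\{\xi>q-\tau\}\ge S(y)/2$. It equals $1$ with probability $b-\Delta$, where $0\le\Delta\le\tau f(y)$. The hypothesis gives $N\Delta^2\le b/2500$.

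If $Nb<1/2$, then with probability at least $1/2$ no summand is negative.

Otherwise put $Y=Z+N\Delta$, which is centered, and $W=\mathbb EY^2$. Then $W\ge N(b-\Delta^2)\ge Nb/2\ge1/4$. The centered summands are bounded by 2, so $\mathbb EY^4\le3W^2+4W\le19W^2$. Hölder's inequality gives $\mathbb E[Y]^+=\frac12\mathbb E|Y|\ge\frac12\sqrt{W/19}$. By the Cauchy–Schwarz inequality,

$$\mathbb P\{Y\ge\tfrac14\sqrt{W/19}\}\ge1/304.$$

On this event, $Z\ge\sqrt{Nb}/25-N\Delta\ge\sqrt{Nb}/50$. The additional hypothesis implies $Nb\ge M$, so both claims follow. □

### A.3 Lower Bounds

**The markets.** Put $B=3T$, $R=Bx$ and $w=B\pi$, so that $R^\top\pi=x^\top w$. We use parameters $d$, $\tau$, $z$ with $d\tau^2\le1/64$, and put $p=z\sqrt d/(4T)$. A *date of asset $j$* is an observation at which $x$ is the $j$th unit vector. A *block of frequency $m$* is a set of assets, each of whose dates has probability $m/T$. The components are as follows.

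- Asset 0 has $w_0^*=1/2$, and its date has probability $p$.
- A *signal block* has $d$ assets with $w_j^*=\tau$.
- A *noise block* has $d$ assets with $w_j^*=0$. It also has a *sector date* of probability $p$, at which $x$ equals $d^{-1/2}$ on the block and zero elsewhere.
- There are $n_0$ *idle assets* with zero return, which share the remaining budget of $\pi^*$ equally.

With the remaining probability, $x=0$. In the markets for Theorem 2, the date of each non-idle asset has probability at least $1/T$, so there are at most $T$ such assets. They contribute at most $1/2$ to $\|w^*\|^2$ and at most $\sqrt T<B$ to $\sum_jw_j^*$. Take $n_0\ge\max\{2B^2,10T/\tau\}$. Then $\pi^*\ge0$, and (1) holds with $C_0=1/B$.

Fix any $\pi_{\beta,C}$. After rescaling $\theta$ and $\mu$, Proposition 2 reads

$$w_j=\theta+\mu\sum_ta_tx_{tj}, \tag{9}$$

with a positive part in the long-only case.

In proving a lower bound we may assume $\mathcal E(\pi_{\beta,C})\le1$. The non-idle assets then satisfy $\sum(w_j-w_j^*)^2\le T$, and hence $\sum|w_j|\le2T$. By (9) the idle assets have a common value of $w_j$, and their total lies in $[T,5T]$. Therefore

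$$0<\theta\le\tau/2. \tag{10}$$

**Proof of Theorem 2(ii).**

*Step 1: parameters.* Put

$$\nu=S(q_0),\qquad s=\nu/f(q_0),\qquad M=s\sqrt{\nu T},\qquad v=V(q_0)=s/\sqrt{\nu T}.$$

The assumptions say that $M\ge1$ and $s\le\nu$. Hence $\nu\ge T^{-1/3}$ and $v\le\sqrt{\nu/T}$. Let $L=1+\lfloor\log_2(1/\nu)\rfloor$, and set

$$d=\lfloor1/(600v)\rfloor,\qquad \tau^2=10^{-6}v/\Gamma,\qquad z=\sqrt M/50.$$

Use asset 0, a signal block of frequency $100M/\nu$, and noise blocks $i=0,\dots,L-1$ of frequencies $100M2^i$.

The signal block has total probability $100dv\asymp1$, and the asset dates of all blocks together have probability at most $300dv\le1/2$. Also

$$p\asymp\sqrt{\nu/T}\ge v,\qquad Tp\gtrsim T^{1/3},\qquad d\gtrsim\sqrt T,\qquad d\tau^2\asymp1/\Gamma.$$

In particular $(L+1)p\le1/2$ for large $T$, so the market is well defined.

*Step 2: a good event.* For a threshold $q$, put $y=[q-\tau]^+$, and assign $q$ to a block as follows.

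- If $y\ge q_0$, assign it to the signal block. By (7), $J(y)\le\Gamma\nu/s^2$.
- If $y<q_0$, assign it to the noise block $i$ with $2^{-i-1}<S(y)\le2^{-i}$. The monotone hazard rate gives $J(y)\le2^{-i}/s^2$.

Call an asset *misleading at $q$* if the sum over its own dates satisfies

$$\sum{\rm sgn}_q(\xi_t+\tau)\le0\quad\text{(signal block)},\qquad
\sum{\rm sgn}_q(\xi_t-\tau)\ge z\quad\text{(noise block)}.$$

We claim that, with probability at least $1/2$, both of the following hold.

(G1) The date of asset 0 and each sector date occur at most $2Tp=z\sqrt d/2$ times.

(G2) For every $q$, at least a fraction $1/1000$ of the assets in the assigned block are misleading at $q$.

By Chebyshev's inequality, (G1) fails with probability at most $(L+1)/(Tp)=o(1)$.

In a block of frequency $m$, the number $N_j$ of dates of asset $j$ lies outside $[m/2,2m]$ with probability at most $4/m$. By Markov's inequality, this happens to more than half of the block with probability at most $8/m$. These bounds sum to at most $0.24$ over the blocks. Condition on $x_1,\dots,x_T$, and suppose that it happens in no block.

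Let $q$ be assigned to a block of frequency $m$, and let $N_j\in[m/2,2m]$. Since $Mv=s^2$,

$$N_j\tau^2J(y)\le200\,\Gamma M\tau^2/s^2=1/5000.$$

In a noise block we also have $N_jS(y)\ge25M$. By Lemma 2 and the symmetry of $\xi$, asset $j$ is misleading with probability at least $1/304$. The expected misleading fraction is therefore at least $1/608$.

It remains to make this uniform in $q$. The assets of a block are conditionally independent. As $q$ varies, their vector of indicators takes at most $T+1$ values. For a block of $d'$ assets, symmetrization and Massart's finite class lemma bound the expected largest shortfall of the fraction from its mean by $2\sqrt{2\log(T+1)/d'}$. By the bounded differences inequality, the largest shortfall is $O(\sqrt{\log T/d'})$ with probability at least $1-1/T$ (see Boucheron, Lugosi and Massart 2013 for these tools). This is $o(1)$, and a union bound over the blocks proves the claim.

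*Step 3: three cases.* Assume (G1) and (G2). Fix any $(\beta,C)$, with $q$, $\mu$ and $a_t$ as in (9).

Suppose first that $q$ is assigned to the signal block, and let $j$ be misleading. If $w_j>0$, the residuals at its dates are smaller than $\xi_t+\tau$. Monotonicity of $\partial\ell_q$ gives $\sum a_t\le0$ over these dates, so $w_j\le\theta$. By (10), $w_j\le\tau/2$ in any case. Since $w_j^*=\tau$, we obtain $\mathcal E\gtrsim\tau^2\asymp v/\Gamma$.

Suppose next that $\mu\le1/(4z\sqrt d)$. By (9) and (G1), $w_0\le\theta+1/8\le1/4$. Thus $\mathcal E\ge p/16\gtrsim v$.

In the remaining case, $q$ is assigned to a noise block and $\mu>1/(4z\sqrt d)$. Let $j$ be misleading, and suppose that $w_j<\tau$. The residuals at its dates exceed $\xi_t-\tau$, so these dates contribute at least $z$ to the sum in (9). The sector dates contribute at least $-z/2$. Hence

$$w_j\ge\mu z/2>1/(8\sqrt d)\ge\tau,$$

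a contradiction. So every misleading asset has $w_j\ge\tau$. All other weights are nonnegative, and the error at the sector date is therefore at least $\tau\sqrt d/1000$. This gives $\mathcal E\gtrsim pd\tau^2\gtrsim v/\Gamma$. □

**Proof of Theorem 2(iii).** Keep the parameters, delete the sector dates, and give noise block $i$ a size of $\lfloor d2^{-i}/(\nu L)\rfloor$. Each noise block now has probability of order $1/L$, and at most $100dv/L$. Its size is $\gtrsim\sqrt T/\log T$, so Step 2 remains valid.

The first two cases of Step 3 are unchanged. In the third, the misleading assets still have $w_j\ge\tau$. Their own dates give $\mathcal E\gtrsim\tau^2/L\asymp v/(\Gamma L)$. □

**Proof of Theorem 2(i).** Use asset 0 and a single noise block of frequency 100, with

$$d=\lfloor T/200\rfloor,\qquad \tau^2=10^{-6}/T,\qquad z=1/50.$$

Then $p\asymp T^{-1/2}$ and $d\tau^2\asymp1$. Only $q=0$ is needed, and $J(0)=\sigma^{-2}\le T$ by (4). Thus Lemma 2 applies with $M=1$ whenever $50\le N_j\le200$, and Step 2 gives (G1) and (G2) for $q=0$. The last two cases of Step 3 give $\mathcal E\gtrsim p$. □

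### A.4 The Remaining Proofs

**Proof of Theorem 3.** Take the market just constructed, allow short sales, and put $\mu=2/(Tp)\asymp T^{-1/2}$. Let $w$ minimize $\sum_t|r_t|+\|w\|^2/(2\mu)$ subject to the budget constraint. Then $w/B=\pi_{0,C}$ for $C=\|w\|/B$, and (9) holds with $q=0$. Summing (9) over all assets gives $|\theta|\le(B+\mu T^{3/2})/n_0$. Enlarge $n_0$ so that $|\theta|\le\mu/\sqrt T$.

By the Chernoff bound, the date of asset 0 and the sector date each occur between $Tp/2$ and $2Tp$ times, except with probability $O(1/T)$. On the exceptional event, $C=1/\sqrt n$ gives $\mathcal E\le4$. Outside it, we bound the three parts of $\mathcal E$.

If $w_0<1/2-\xi_{\max}$, all dates of asset 0 have $a_t=1$, and (9) gives $w_0\ge1-|\theta|$. If $w_0>1/2+\xi_{\max}$, it gives $w_0\le\theta$. Both are impossible, so asset 0 contributes at most $p\xi_{\max}^2$.

For an asset $j$ of the block, (9) can be written as

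$$\frac{w_j}\mu-\sum_{\text{dates of }j}a_t=\zeta,\qquad \zeta:=\frac\theta\mu+\frac1{\sqrt d}\sum_{\text{sector dates}}a_t. \tag{11}$$

Since $|\zeta|\le2$, we have $|w_j|\le\mu(N_j+2)$. The dates of these assets therefore contribute $O(\mu^2)$ in expectation.

Finally, let $w_j^\circ$ solve (11) with $\zeta=0$. Put $H=d^{-1/2}\sum w_j$ and $H^\circ=d^{-1/2}\sum w_j^\circ$, with sums over the block. Given $x_1,\dots,x_T$, the $w_j^\circ$ are independent and symmetric, and $|w_j^\circ|\le\mu N_j$. Hence $\mathbb E(H^\circ)^2\lesssim\mu^2$.

If $H>\xi_{\max}$, all sector dates have $a_t=-1$, so $\zeta\le0$. The left side of (11) is a strictly increasing set-valued function of $w_j$, and thus $H\le H^\circ$. The case $H<-\xi_{\max}$ is symmetric. So the sector date contributes $pH^2\le p(\xi_{\max}^2+(H^\circ)^2)$.

Altogether, the expected error is $O(1/T+p\sigma^2\log^2T)=O(1/T)$. □

**Proof of Proposition 3.** For the squared loss, Lemma 1 and (2) give

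$$\mathbb EU^2\le\frac{4(2\sigma^2+\mathbb EU^2)}\lambda+\frac\lambda{2T}.$$

With $\lambda=8\sigma\sqrt T\ge8$, this yields $\mathbb EU^2\le10\sigma/\sqrt T$. The minimizer $\hat\pi$ is the unique solution of the norm-constrained model with $C=\|\hat\pi\|$.

For the lower bound, use idle assets and $d=\lceil\sqrt T/\sigma\rceil$ other assets whose dates each have probability $1/d$. Let $w_j^*\in\{0,\tau\}$ with $\tau^2=1/(2d)$. For Gaussian or Laplace noise, the Kullback–Leibler divergence between $\xi$ and $\xi+\tau$ is at most $\tau^2/\sigma^2$. Changing one $w_j^*$ therefore changes the law of the sample by a divergence of at most $T\tau^2/(d\sigma^2)\le1/2$. Pinsker's inequality and Assouad's lemma (Tsybakov 2009) give a risk $\gtrsim\tau^2\asymp\sigma/\sqrt T$. □
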